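# Distribution estimation for grouped data with rounded proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouped data are often published as cumulative proportions with few decimals. This paper asks how many decimals are needed. A sample of size $n$ is inspected at spacing $1/k$, and its cumulative proportions are rounded to multiples of $1/m$. The density is assumed to be Lipschitz, and the squared error is integrated over an interior interval where the density is bounded away from zero. The minimax rate for the distribution function is found over classes indexed by how flat the density may be, together with a necessary and sufficient condition for efficiency. In the least flat class the rate is $n^{-1}+M^{-4}+M^{-1}N^{-3/2}$, where $M=\min(k,m)$ and $N=\max(k,m)$. A taut string with no tuning parameter attains all these rates. The grouped-data kernel estimator, with a nonnegative compactly supported kernel and a nonrandom bandwidth, in general does not. For smooth densities with nondegenerate critical points, a random grid origin and a stated range of $k$ and $m$, the exact asymptotic risk of the taut string is derived; it involves the Riemann zeta function. The best rate over all inspection plans fixed in advance is also obtained.

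**MSC:** 62G05, 62G20, 11P21.

**Keywords:** Grouped data, lattice points, minimax rate, rounding, taut string

## 1 Motivation

In many time to event experiments, the units are examined on a limited number of dates, and the published record is a table such as "8%, 23%, 61% emerged". Such a table has been discretized twice: the inspections group the times, and the reported precision rounds the proportions.

Reyes et al. (2019), motivated by weed emergence, studied a kernel distribution estimator for grouped data. They point out that sometimes only the cumulative proportions are reported, and their estimator is written in terms of proportions. Their theory gives conditions under which grouping is harmless, but it takes the proportions to be exact. It is natural to ask how precisely these must be reported.

A first guess is that the rounding unit should be small compared with the standard error $n^{-1/2}$. This is too pessimistic. A change in the reported value shows that the empirical distribution function has crossed a known level, so frequent inspections can replace missing digits. The rate of exchange is determined here, for Lipschitz densities and on an interior interval where the density is positive. It is governed by the points at which the growth per inspection, measured in rounding units, is a simple fraction.

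Section 2 introduces the model, the earlier work and the estimators. Section 3 contains the results for equal intervals, and Section 4 deals with the choice of the inspection times. Conclusions are drawn in Section 5. All proofs are in Appendix A.

## 2 Distribution estimators for rounded grouped data

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on $[0,1]$ with density $f$, and let $F_n$ be its empirical distribution function. Except in Section 4, the inspection times are
$$y_i=(i-\omega)/k,\qquad i=0,\dots,k+1,$$
with a known origin $\omega\in[0,1)$. The data are
$$Z_i=m^{-1}\lfloor mF_n(y_i)+1/2\rfloor ,$$
so that $m=10^d$ corresponds to $d$ decimals. It is assumed that $k,m\ge10$ are integers.

Errors are measured on an interior interval, taken to be $J=[1/4,3/4]$. The norm of $L^2(J)$ is denoted by $\|\cdot\|$, and $\mathrm{MISE}(\hat F)=\mathbb E\|\hat F-F\|^2$. An estimator is called *efficient* over a class if $n\,\mathbb E\|\hat F-F_n\|^2\to0$ uniformly over the class. It is then equivalent, to first order, to the empirical distribution function of the complete sample.

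Methods for grouped data usually start from exact counts (Turnbull, 1976, Reyes et al., 2019, Danisman, Jankowski and de Souza, 2026). Iwasawa and Nakanishi (2026) consider the transposed situation, in which a grid of sample quantiles is disclosed. Here both axes are discrete. Call the points $(y_i,(j+1/2)/m)$, $j\in\mathbb Z$, *nodes*. The table records exactly which nodes lie above the graph of $F_n$.

The closest earlier work therefore concerns digitized curves. Hall and Raimondo (1997, 1998) showed that the accuracy with which a smooth boundary can be recovered from a regular grid depends on the arithmetic of its slope. They obtained $L^1$ rates within a logarithmic factor of the optimum. Random designs are treated in Korostelev and Tsybakov (1993). Convex hulls of lattice points were studied by Bárány and Larman (1998), Balog and Deshouillers (1999), Bárány and Matoušek (2005) and Ngoc and Reitzner (2020), in terms of faces, volume and mean width. The device of dissecting a curve by rational approximations to its slope is classical (Huxley, 1996), and it is borrowed below.

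In the present problem the curve is random, the two mesh sizes are unrelated and the loss is quadratic. Quadratic loss makes a set of vanishing length dominate the discretization error. To our knowledge, the resulting rates, efficiency conditions and exact constant are new.

Two estimators are considered. The first is that of Reyes et al. (2019), computed from the table:
$$\hat F_h(x)=\sum_{i=1}^{k+1}(Z_i-Z_{i-1})\,\mathbb K\!\left(\frac{x-t_i}{h}\right),\tag{1}$$
where $t_i=(y_{i-1}+y_i)/2$ and $\mathbb K$ is the distribution function of a kernel $K$.

The second is the *taut string* $T$. It is the function with the shortest graph among those that equal 0 at the first inspection, equal 1 at the last, and satisfy
$$|T(y_i)-Z_i|\le \frac1{2m}\quad\text{for all } i.\tag{2}$$
This construction is familiar in image analysis (Sklansky, Chazin and Hansen, 1972) and in density estimation (Davies and Kovac, 2004). The function $T$ is a piecewise linear distribution function. Since the width in (2) is dictated by the table, $T$ requires neither a bandwidth nor the value of $n$.

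## 3 Theoretical results

Put $M=\min(k,m)$, $N=\max(k,m)$ and $\lambda=\sqrt N/M$. All the rates belong to the family
$$\rho_b=M^{-4}+N^{-2}\lambda^b=N^{-2}(\lambda^4+\lambda^b),\qquad 0\le b\le 4/3 .$$
In particular,
$$\rho_0=M^{-4}+N^{-2},\qquad \rho_1=M^{-4}+M^{-1}N^{-3/2},\qquad \rho_{4/3}=M^{-4}+(km)^{-4/3}.$$
The following assumptions are used, with $L\ge1$, $a\in[0,1]$ and $|\cdot|$ denoting Lebesgue measure.

**Assumption 3.1** *The density $f$ is $L$-Lipschitz on $[0,1]$, and $1/L\le f\le L$ on $J$.*

**Assumption 3.2** *For every Borel set $S$, $|\{x\in J:f(x)\in S\}|\le L|S|^a$. For $a=0$ this is no restriction.*

**Assumption 3.3** *The density is twice continuously differentiable in a neighbourhood of $J$, and $f'$ and $f''$ have no common zero in $J$.*

Let $\mathscr F_a$ be the class defined by Assumptions 3.1 and 3.2. Assumption 3.2 limits how long $f$ can stay near a small set of values. For a suitable $L$, it holds with $a=1/2$ under Assumption 3.3, and with $a=1$ if, in addition, $f'$ has no zero in $J$.

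**Theorem 3.1** *Let $F$ be fixed and satisfy Assumptions 3.1 and 3.3, and let $\omega$ be uniform on $[0,1)$ and independent of the sample. Suppose that $n\to\infty$, $\lambda\to0$, and that $k/m$ tends to $0$ or to $\infty$. If $f'$ has a zero in $J$, suppose also that $M=o(N^{3/4})$. Then*
$$\mathrm{MISE}(T)\sim\frac1n\int_JF(1-F)+\frac{14\sqrt2}{45}\,\frac{\zeta(3/2)}{\zeta(5/2)}\,\frac{I(f)}{MN^{3/2}},\tag{3}$$
*where $\zeta$ is the Riemann zeta function, $I(f)=\int_J|f'|^{1/2}$ if $k/m\to0$, and $I(f)=\int_J|ff'|^{1/2}$ if $k/m\to\infty$.*

**Remark 3.1** The numerical constant in (3) is about $0.857$. The proof shows that the second term comes from the order of $N/M$ points where the graph of $F$ is parallel to a family of widely spaced lines of nodes. Each produces an error of order $1/N$ over a length of order $N^{-1/2}$.

In the remaining theorems, $\omega$ is any fixed number, $L_0$ is an absolute constant, and $\asymp$ denotes equality up to factors that depend only on $L$ and $a$. Infima are over all estimators based on the table, including those that use $n$, $L$ and $a$.

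**Theorem 3.2** *Let $L\ge L_0$ and $0\le a\le1$. Then*
$$\inf_{\hat F}\sup_{\mathscr F_a}\mathrm{MISE}(\hat F)\ \asymp\ \sup_{\mathscr F_a}\mathrm{MISE}(T)\ \asymp\ \frac1n+\rho_a .$$
*For sequences $k=k_n$ and $m=m_n$, an efficient estimator over $\mathscr F_a$ exists if and only if $n\rho_a\to0$. In that case $T$ is efficient.*

**Remark 3.2** For $a=1$ the condition is that $M^4/n\to\infty$ and $MN^{3/2}/n\to\infty$. For any $a$, if $k/\sqrt n\to\infty$, it reduces to $m/n^{1/4}\to\infty$. About half the decimals suggested by the standard error are then enough.

**Theorem 3.3** *Let $L\ge L_0$, $0<a\le1$, and let $K$ be a symmetric density supported in $[-1,1]$. There is $c=c(L,a,K)>0$ such that, for every nonrandom $h\in(0,1/10]$,*
$$\sup_{\mathscr F_a}\mathrm{MISE}(\hat F_h)\ge c\left(\frac1n+\rho_{4a/(4+a)}\right).$$

Consequently, if $\lambda\to0$ and $n\rho_{4a/(4+a)}\to\infty$, no such bandwidth allows (1) to reach the minimax rate.

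## 4 Choice of the inspection times

Equal intervals are in general not the best choice. A *plan* consists of the times 0 and 1 and at most $k$ further inspection times, fixed in advance.

**Theorem 4.1** *Let $L\ge L_0$ and $0\le a\le1$. Then*
$$\inf_{\text{plans}}\ \inf_{\hat F}\ \sup_{\mathscr F_a}\mathrm{MISE}(\hat F)\asymp\frac1n+\rho_{4/3}.$$
*Efficient estimation over $\mathscr F_a$ is possible for some sequence of plans if and only if $n\rho_{4/3}\to0$.*

Both statements are attained by $T$ when the inspections come in short bursts. Put
$$\varepsilon=144L^2\max\{M^{-2},(km)^{-2/3}\}.\tag{4}$$
A burst starts at each multiple of $\sqrt\varepsilon/2$ in $[0,1)$. It consists of $1+\lceil 2L^2/(m\varepsilon)\rceil$ inspections at spacing $\varepsilon/(2L)$, and times beyond 1 are discarded. If $\varepsilon>1/16$, any plan can be used.

Table 1 compares the results when $k=m$.

**Table 1:** *Order of $k=m$ at which $\rho_b$ is of order $1/n$.*

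| Setting | $b$ | Order |
|---|---|---|
| Equal intervals, $a=0$ | $0$ | $n^{1/2}$ |
| Equal intervals, $a=1/2$ | $1/2$ | $n^{4/9}$ |
| Estimator (1), $a=1$ (lower bound) | $4/5$ | $n^{5/12}$ |
| Equal intervals, $a=1$ | $1$ | $n^{2/5}$ |
| Best plan, any $a$ | $4/3$ | $n^{3/8}$ |

## 5 Conclusions

For Lipschitz densities, on an interior interval where they are positive, the numbers of inspections and decimals needed for efficiency have been characterized. Rounding errors much larger than the sampling error can be harmless, provided that each entry of the table is used as a constraint. Kernel averaging of the entries can lose part of this information.

The results have some limits. They do not cover tails where $f$ vanishes, minimax rates over smoother classes, or the second-order gain from smoothing studied by Reyes et al. (2019). The constant in (3) is that of $T$ and is not claimed to be minimax. Its accuracy for small tables has not been examined.

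## Appendix A. Proofs

### A.1 Preliminary results

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $k$, $m$ or $\omega$. Write $F_n=U_n\circ F$, where $U_n$ is a uniform empirical distribution function, and let $D=\sup_{0\le v\le1}|U_n(v)-v|$. Then $\mathbb P(D>d)\le2e^{-2nd^2}$ (Massart, 1990). Define
$$\eta=\sup_{x,y\in[0,1]}\left\{|(F_n-F)(y)-(F_n-F)(x)|-(y-x)^2\right\}.$$
Uniformly under Assumption 3.1,
$$0\le\eta\le2D,\qquad \mathbb E\eta^2=o(1/n).\tag{A.1}$$
To see the second statement, let $\Omega_n$ be the modulus of continuity of $U_n(v)-v$. For every $w>0$, $\eta\le\Omega_n(2Lw)+2D\,1\{2D>w^2\}$. By Donsker's theorem and the exponential bound, $\limsup_n n\mathbb E\eta^2$ is at most the mean squared modulus of a Brownian bridge at $2Lw$. This tends to zero with $w$.

Call a knot of $T$ concave or convex according to whether the slope decreases or increases there. The limits in (2) are consecutive nodes enclosing $F_n(y_i)$. Lowering a concave knot slightly, or raising a convex one, shortens the graph. Hence, for any inspection times:

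**(T1)** A node strictly above (below) the graph of $F_n$ is weakly above (below) the graph of $T$.

**(T2)** A concave knot is a node weakly below the graph of $F_n$. A convex knot is a node weakly above it.

Since $T$ is convex between consecutive concave knots, and concave between consecutive convex knots, we also have:

**(T3)** If $\ell$ is concave, the maximum of $T-\ell$ over a closed interval is attained at an endpoint or a concave knot. If $\ell$ is affine, the minimum is attained at an endpoint or a convex knot.

By (T2), a maximal run of decreasing segments would start weakly below $F_n$ and end weakly above it, which is impossible. So $T$ is a distribution function.

Call a slope $s$ *$\varepsilon$-good* if, for every affine $\ell$ with slope $s$ and every closed interval in $[0,1]$ of length $\sqrt\varepsilon$, some node $(y,v)$ over that interval satisfies $\ell(y)<v<\ell(y)+\varepsilon$.

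**Lemma A.1** *Under Assumption 3.1 and for any inspection times, if $x\in J$ and $f(x)$ is $\varepsilon$-good, then $|T(x)-F_n(x)|\le C\varepsilon+\eta$.*

*Proof.* The bound is trivial for $\varepsilon>1/16$. Otherwise, put $\ell(y)=F_n(x)+f(x)(y-x)$ and $d=(L/2+1)\varepsilon+\eta$. Then $|F_n-\ell|\le d$ on $[x-\sqrt\varepsilon,x+\sqrt\varepsilon]$.

Over each half of this interval there is a node strictly between $\ell+d$ and $\ell+d+\varepsilon$. By (T1), $T-\ell\le d+\varepsilon$ at these two abscissas. By (T2), $T-\ell\le d$ at the concave knots between them. Thus (T3) gives $T(x)-F_n(x)\le d+\varepsilon$. The lower bound is symmetric. ∎

Now consider equal intervals. For $\varepsilon\ge\varepsilon_0=16L^2/M^2$, let $B_\varepsilon$ be the set of $s\in[1/L,L]$ for which there are coprime integers $p,q\ge1$ with
$$qm\le3/\varepsilon,\qquad |qms-pk|\le2/\sqrt\varepsilon.\tag{A.2}$$
Since $2/\sqrt\varepsilon\le M/(2L)\le qms/2$, the second inequality implies
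$$\frac{qm}{2L}\le pk\le2Lqm,\qquad qm\ge \frac N{2L}.\tag{A.3}$$
In particular, $B_\varepsilon$ is empty for $\varepsilon>6L/N$. Put $\beta_\varepsilon=(km\varepsilon^{3/2})^{-1}$.

**Lemma A.2** *Let $\varepsilon\ge\varepsilon_0$. Every $s\in[1/L,L]\setminus B_\varepsilon$ is $\varepsilon$-good. For every interval $S\subset[1/L,L]$,*
$$|B_\varepsilon\cap S|\le C(|S|+M/N)\beta_\varepsilon .$$

*Proof.* An interval of length $\sqrt\varepsilon$ contains $H=\lfloor k\sqrt\varepsilon\rfloor\ge k\sqrt\varepsilon/2$ consecutive inspection times. By Dirichlet's approximation theorem, there are coprime $p,q$ with $1\le q\le H$ and $|qms/k-p|\le1/H$. This gives the second inequality in (A.2), which forces $p\ge1$. If $s\notin B_\varepsilon$, it follows that $m\varepsilon>3/q$.

Let $i$ run over $q$ consecutive indices and $j$ over $\mathbb Z$. The numbers $j+1/2-m\ell(y_i)$ are obtained from a translate of $q^{-1}\mathbb Z$ by moving each point by at most $1/H\le1/q$. One of them therefore lies in $(0,m\varepsilon)$, and $s$ is $\varepsilon$-good.

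For the second claim, each pair $(p,q)$ contributes a length of at most $4/(qm\sqrt\varepsilon)$. If $m\ge k$, there are at most $3/(m\varepsilon)$ values of $q$, and for each at most $qm|S|/k+2$ relevant values of $p$. If $k>m$, (A.3) leaves at most $6L/(k\varepsilon)$ values of $p$. For each there are at most $L^2pk|S|/m+2$ relevant values of $q$, contributing at most $8L/(pk\sqrt\varepsilon)$ apiece. Summation gives the bound in both cases. ∎

Define $e(x)=\inf\{\varepsilon\ge\varepsilon_0:f(x)\notin B_\varepsilon\}$, which is nonrandom and does not depend on $\omega$. The two lemmas give, on $J$ and for Borel sets $V\subset J$,
$$|T-F_n|\le Ce+\eta,\qquad \int_Ve^2\le\varepsilon_0^2+\int_{\varepsilon_0}^{\infty}2\varepsilon\,|\{x\in V:f(x)\in B_\varepsilon\}|\,d\varepsilon .\tag{A.4}$$
The last integrand vanishes for $\varepsilon>6L/N$.

### A.2 Proof of Theorem 3.1

Put $\rho=M^{-1}N^{-3/2}$. Since $\lambda\to0$, we have $\varepsilon_0^2=o(\rho)$, $\varepsilon_0=o(1/N)$ and $e\le C/N$. Constants may now depend on $F$.

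*Step 1: critical points.* For small $r>0$, let $V_r$ be the set of points of $J$ at distance less than $r$ from one of the finitely many zeros of $f'$ in $J$. Near such a zero, $|f'|$ is comparable to the distance to it. Hence the preimage of a set $S$ under $f$ has measure at most $C|S|^{1/2}$ there.

The points within $(M/N)^{1/2}$ of the zero are mapped into an interval of length $CM/N$. The points at distance between $d$ and $2d$ are mapped into an interval of length $Cd^2$, and satisfy $|f'|\ge cd$. Applying Lemma A.2 and summing over dyadic $d\ge(M/N)^{1/2}$,
$$|\{x\in V_r:f(x)\in B_\varepsilon\}|\le C(\beta_\varepsilon M/N)^{1/2}+Cr\beta_\varepsilon .$$
By (A.4) and $M=o(N^{3/4})$,
$$\int_{V_r}e^2\le\varepsilon_0^2+CN^{-9/4}+Cr\rho=Cr\rho+o(\rho),\tag{A.5}$$
with $C$ independent of $r$. If $f'$ has no zero, $V_r$ is empty.

The set $J_r=J\setminus V_r$ is a finite union of intervals on which $|f'|$ is bounded below. So $|\{x\in J_r:f(x)\in B_\varepsilon\}|\le C_r\beta_\varepsilon$, and for every $\delta>0$,
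$$\int_{J_r\cap\{e\le\delta/N\}}e^2\le C_r\sqrt\delta\,\rho+o(\rho).\tag{A.6}$$
In particular, $\int_Je^2=O(\rho)$. If $n\rho\to0$, (3) now follows from (A.1) and (A.4). Passing to subsequences, we may therefore assume $n\rho\ge c$. Then $n/N^2\ge c/\lambda\to\infty$, so that $ND\to0$ in mean square.

*Step 2: localization.* Call $x_0\in J_r$ a *resonance* if $f(x_0)=pk/(qm)$ with $p,q\ge1$ coprime. Its *order* is $q$ if $k/m\to0$, and $p$ if $k/m\to\infty$. Its *window* is the set $|u|\le A$, where
$$u=(x-x_0)\left(qm|f'(x_0)|/2\right)^{1/2}.$$
Fix $Q$ and $A$. Let $W$ be the union of the windows of order at most $Q$ that are contained in $J_r$.

For these orders $qm$ is of order $N$, so each window has length $O(N^{-1/2})$. Distinct resonant slopes differ by at least $k/(qq'm)\ge cM/N=cN^{-1/2}/\lambda$. Hence the windows are eventually disjoint, and $|W|=O(\lambda)\to0$.

Let $x\in J_r$ and $e(x)>\delta/N$. By (A.2) and (A.3), $x$ lies within $C_{r,\delta}N^{-1/2}$ of a resonance of order at most $6L/\delta$, or of an endpoint of $J_r$. For large $Q$ and $A$, all such points belong to $W$, apart from a set of length $O(N^{-1/2})$. That set contributes $O(N^{-5/2})=o(\rho)$ to $\int e^2$.

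Given $\gamma\in(0,1)$, choose first $r$ and then $\delta$ small in (A.5) and (A.6). For all large $Q$ and $A$, we obtain $\int_{J\setminus W}e^2\le\gamma\rho+o(\rho)$. By (A.1), (A.4) and the Cauchy–Schwarz inequality,
$$\left|\mathbb E\int_{J\setminus W}(T-F)^2-\frac1n\int_JF(1-F)\right|\le\left(C\sqrt\gamma+o(1)\right)\left(\rho+\frac1n\right).\tag{A.7}$$

*Step 3: one window.* Suppose that $f'(x_0)<0$; the other case follows by reflection. Give the point $(x,v)$ the coordinates $u$ and
$$z=qmv-pkx-q/2-p\omega-j_0,$$
where the integer $j_0$ is chosen so that $(x_0,F(x_0))$ has height $\alpha\in[0,1)$. Because $p\ge1$ and $\omega$ is uniform, $\alpha$ is uniform.

The nodes have integer heights. Since $p$ and $q$ are coprime, every line of integer height carries nodes at spacing $q/k$ in $x$, which is $O(\lambda)$ in $u$. For bounded $u$, the graphs of $F$ and $F_n$ both have the form $z=\alpha-u^2+o_P(1)$.

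Let $\Pi_\alpha$ be the concave polygon with vertices $(\pm\sqrt{\alpha+j},-j)$, $j=0,1,\dots$ We claim that the graph of $T$ is $z=\Pi_\alpha(u)+o_P(1)$. All errors here are uniform for bounded $u$, for resonances of order at most $Q$, and for $\alpha$ in compact subsets of $(0,1)$.

The parabola crosses the integer levels transversally. So, within $o_P(1)$ of each vertex, there is a node strictly above $F_n$ and a node strictly below it.

- At the upper nodes, $T\le\Pi_\alpha+o_P(1)$ by (T1). A concave knot is a node weakly below $F_n$. It thus has the form $(u,-j)$ with $j\ge0$ and $|u|\le\sqrt{\alpha+j}+o_P(1)$, and satisfies the same inequality. Then (T3), with $\ell=\Pi_\alpha$, gives the upper bound.
- At the lower nodes, $T\ge\Pi_\alpha-o_P(1)$ by (T1). At convex knots, $T\ge F_n\ge\Pi_\alpha-o_P(1)$. Applying (T3) to each edge of $\Pi_\alpha$ gives the lower bound.

This proves the claim. Moreover, $N|T-F|\le C+3ND$, whose square is uniformly integrable. The expected integral of $(T-F)^2$ over the window is therefore
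$$\frac{\sqrt2\,(c_A+o(1))}{(qm)^{5/2}|f'(x_0)|^{1/2}},\qquad c_A=\int_0^1\!\!\int_{-A}^{A}\left(\alpha-u^2-\Pi_\alpha(u)\right)^2du\,d\alpha .\tag{A.8}$$
An edge of horizontal length $d$ contributes $d^5/30$ to the inner integral. As $A\to\infty$,
$$c_A\to\frac1{30}\left[\int_0^1(2\sqrt\alpha)^5d\alpha+2\int_0^\infty\left(\sqrt{v+1}-\sqrt v\right)^5dv\right]=\frac1{30}\left[\frac{64}7+\frac4{21}\right]=\frac{14}{45}.$$
The second integral is evaluated by substituting $\xi=\sqrt{v+1}-\sqrt v$, which turns it into $\frac12\int_0^1(\xi^2-\xi^6)\,d\xi=2/21$.

*Step 4: summation.* Let $\varphi$ be Euler's function. If $k/m\to0$, the resonant slopes of order $q$ form $\varphi(q)$ arithmetic progressions with step $k/m$. By Riemann summation in the variable $f(x)$,
$$\sum_{\text{order }q}(qm)^{-5/2}|f'(x_0)|^{-1/2}\sim\frac{\varphi(q)}{q^{5/2}}\,\rho\int_{J_r}|f'|^{1/2}.$$
If $k/m\to\infty$, the reciprocals of the slopes of order $p$ form $\varphi(p)$ progressions with step $m/k$, and $qm=pk/f(x_0)$. The corresponding sum is asymptotic to $\varphi(p)p^{-5/2}\rho\int_{J_r}|ff'|^{1/2}$.

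Finally, $\sum_{q\ge1}\varphi(q)q^{-5/2}=\zeta(3/2)/\zeta(5/2)$. Combine (A.7) and (A.8), let $A,Q\to\infty$, and then let $\gamma,r\to0$. ∎

### A.3 Proof of Theorem 3.2

By Lemma A.2 and Assumption 3.2, the measure in (A.4) is at most $C\beta_\varepsilon^a$. Integrating up to $6L/N$ gives
$$\|T-F_n\|^2\le C(\rho_a+\eta^2).$$
Together with (A.1), this proves the upper bound and the sufficiency of $n\rho_a\to0$.

For the lower bounds, distributions are specified on $J$ only. They have $F(1/4)\in[0.1,0.3]$ and a $3/2$-Lipschitz density with values in $[0.4,1]$. The mass left on each side of $J$ is then at least $0.1$. So the density extends to $[0,1]$ with an absolute Lipschitz constant, in a way that depends only on the values of $F$ and $f$ at the ends of $J$. Let $L_0\ge12$ exceed this constant.

Fix a nonzero $C^2$ function $\psi$ supported in $[0,1]$, with $|\psi''|\le1/2$, and put $\gamma=\frac14(\int\psi^2)^{1/2}$. Consider disjoint open intervals in $J$ of length $w$, called *cells*. A cell is *free* for $F_0$ if no node over it is within vertical distance $2w^2$ of the graph of $F_0$. Form $F_1$ by adding $w^2\psi((x-x')/w)$ to $F_0$ on every free cell $(x',x'+w)$, and let $\mu$ be the total length of these cells.

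**Lemma A.3** *Every estimator has MISE at least $\gamma^2\mu w^4\,\mathbb P(D\le\gamma w^2)$ under $F_0$ or under $F_1$. The same bound holds for $\mathbb E\|\hat F-F_n\|^2$.*

*Proof.* Use the same $U_n$ under both distributions, and suppose that $D\le\gamma w^2$. Outside the free cells, $U_n\circ F_0=U_n\circ F_1$. Inside them, both functions are within $w^2$ of $F_0$. The two tables therefore coincide. On the other hand,
$$\|F_1-F_0\|=4\gamma w^2\sqrt\mu,\qquad \|U_n\circ F_1-U_n\circ F_0\|\ge2\gamma w^2\sqrt\mu .$$
For either target, the two squared errors add up to at least $2\gamma^2\mu w^4$. ∎

*First construction.* This applies to any plan with at most $k$ times in $J$. Take $f_0(x)=x+0.2$ on $J$ and $F_0(1/4)=0.1+\sigma$, where $\sigma\in[0,1/m]$. Put
$$w=\tfrac1{16}\max\{M^{-1},(km)^{-1/3}\},$$
and place at least $1/(4w)$ cells in $J$. The number of cells that are not free has three bounds:

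- It is at most $k$, since each such cell contains an inspection time.
- It is at most $2m$, since $F_0$ is within $2w^2$ of a given level only on an interval shorter than $w$.
- Its average over $\sigma$ is at most $4kmw^2$.

For some $\sigma$, it is thus at most $\min(2M,4kmw^2)\le1/(8w)$. Then $\mu\ge1/8$, and
$$\mu w^4\ge c\rho_{4/3}\ge cM^{-4}.\tag{A.9}$$
Both densities have derivative at least $1/2$ on $J$, so $F_0,F_1\in\mathscr F_1\subset\mathscr F_a$.

*Second construction.* This applies to equal intervals. For $\tau\in(0,1]$, put
$$w=\frac{\tau M}{20N},\qquad \nu=\lceil\tau^{a-1}\rceil,\qquad R=\lfloor N/M\rfloor .$$
There are $R$ slopes $s=pk/(qm)$ in $[1/2,3/4]$, at least $M/(8N)$ apart, with $qm\le4N$. To find them, take $q=4$ if $m\ge k$ and $p=2$ otherwise; coprimality is not needed. For each such $s$, all nodes lie on lines of slope $s$ at vertical spacing $1/(qm)$.

Let $f_0$ start from $f_0(1/4)=0.45$ and increase with slope 1. On reaching each chosen $s$, let it perform $\nu$ periods of a triangular wave with mean $s$, period $w$ and slopes $\pm1$, and then resume its increase. These periods are the cells. They lie in $[0.3,0.65]$, and their total length $R\nu w$ is between $\tau^a/40$ and $\tau^a/10$.

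The densities $f_0$ and $f_1$ have the same intervals of monotonicity, with slopes at least $1/2$ in absolute value. On $J$, they take each value within $w$ of a chosen slope at most $2\nu+1$ times, and any other value at most once. Since $2Rw\le\tau$, for $|S|\le1$ and $j=0,1$,
$$|\{x\in J:f_j(x)\in S\}|\le2|S|+10\,\tau^{a-1}\min(|S|,\tau)\le12|S|^a .$$
Hence $F_0,F_1\in\mathscr F_a$.

Call a point $x$ of a cell *clear* if the line through $(x,F_0(x))$ with the corresponding slope $s$ is at vertical distance at least $1/(16N)$ from every node. With $F_0(1/4)=0.1+\sigma$, each $x$ is clear for at least half of the values $\sigma\in[0,1/m]$. By Fubini's theorem, $\sigma$ can be chosen so that
$$|\{x: x\text{ is clear}\}|\ge\tau^a/80.\tag{A.10}$$

*Conclusion.* If $\lambda\le1$, take $\tau=\lambda$, so that $1/(16N)=25w^2$. On a cell containing a clear point, $F_0$ is within $w^2/4$ of the corresponding line, so the cell is free. By (A.10), $\mu w^4\ge cN^{-2}\lambda^a\ge c\rho_a/2$. If $\lambda>1$, then $\rho_a\le2M^{-4}$ and (A.9) applies. In both cases, Lemma A.3 yields the lower bound
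$$c\,\rho_a\,\mathbb P\left(D\le c\sqrt{\rho_a}\right).\tag{A.11}$$

Suppose that $n\rho_a$ is bounded away from zero along a subsequence. The limit law of $\sqrt nD$ gives positive mass to every interval $(0,d)$, so the probability in (A.11) is also bounded away from zero. No estimator is then efficient.

If $n\rho_a$ exceeds a large constant, the probability is at least $1/2$, which gives the minimax lower bound. Otherwise it is enough to prove the bound $c/n$. Mix the two distributions with $f_0(x)=x+0.2$ on $J$ and $F_0(1/4)=0.1$ or $0.2$, using the weights $1/2$ and $1/2+1/(2\sqrt n)$ on the second. The two mixtures belong to $\mathscr F_1$, differ by $1/(20\sqrt n)$ on $J$, and have $\chi^2$ divergence at most $1/n$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives a risk of at least $c/n$, even with complete data. ∎

### A.4 Proof of Theorem 3.3

Let $b=4a/(4+a)$. By Theorem 3.2, we may assume that $\lambda$ is below a small constant and $n\rho_b$ is above a large one. Put $h_*=N^{-1/2}\lambda^{b/4}\le\lambda$. Then $Mh_*=\lambda^{b/4-1}$ is large, and
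$$h_*^4=N^{-2}(Mh_*)^{-a}\ge\rho_b/2 .$$
Let $y^\sharp$ be the inspection time nearest to $y$, let $Z(y)$ be the entry of the table at $y^\sharp$, and write $K_h=h^{-1}K(\cdot/h)$. Then $\hat F_h=K_h*Z$.

*Case $h\le h_*$.* Take $F_0$ from the second construction with $\tau=1/(20Mh_*)$, so that $w=1/(400Nh_*)$. This time let $F_1=F_0+1/(32N)$ on $J$.

Let $x$ be clear. The value $\hat F_h(x)$ uses only inspections within $2h_*$ of $x$. There, $F_0$ differs from the line that defines clearness by at most $wh_*/2+2h_*^2\le1/(128N)$. The event $D\le1/(128N)$ has probability at least $1/2$, because $n/N^2\ge n\rho_b/2$.

On this event, both empirical distribution functions are within $3/(64N)<1/(16N)$ of that line. So $\hat F_h(x)$ is the same under $F_0$ and $F_1$. By (A.10), one of the two risks is at least $cN^{-2}\tau^a$, which is of order $\rho_b$.

*Case $h>h_*$.* Take $F_0$ from the first construction, with $\sigma$ uniform on $[0,1/m]$ and independent of $U_n$. A rounding error averages to zero over such a shift. Since rounding is monotone and $F_n\ge F_0-D$, it follows that $\mathbb E[Z_i-F_0(y_i)]\ge-\mathbb ED$ for $y_i\in J$.

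Choose an interval $J'\subset[0.4,0.6]$ whose length is at least $0.1$ and is a multiple of $1/k$. On $J'$, $K_h*F_0-F_0=\mu_2(K)h^2/2$, where $\mu_2(K)=\int v^2K(v)\,dv>0$. The mean of $F_0(y^\sharp)-F_0(y)$ over any interval of length $1/k$ in $[0.3,0.7]$ is $O(k^{-2})$. Therefore
$$\frac1{|J'|}\,\mathbb E\int_{J'}(\hat F_h-F_0)\ge\frac{\mu_2(K)}2h^2-\frac C{k^2}-\frac C{\sqrt n}\ge\frac{\mu_2(K)}4h_*^2 .$$
By Jensen's inequality, the risk is at least $ch_*^4$ for some $\sigma$. ∎

### A.5 Proof of Theorem 4.1

The first construction and the bound $c/n$ hold for every plan. By (A.9), the lower bound and the necessity of $n\rho_{4/3}\to0$ follow as they did from (A.11).

For the upper bound, let $\varepsilon\le1/16$ be given by (4), the other case being trivial. The number of inspections in the bursts is at most
$$\frac3{\sqrt\varepsilon}\left(2+\frac{2L^2}{m\varepsilon}\right)\le k .$$
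A complete burst has length between $L/m$ and $L/m+\varepsilon/(2L)\le\sqrt\varepsilon/2$. So every interval of length $\sqrt\varepsilon$ in $[0,1]$ contains one.

Along a complete burst, an affine function $\ell$ with slope in $[1/L,L]$ rises by at least $1/m$, in steps of at most $\varepsilon/2$. It passes through $(j+1/2)/m-\varepsilon/2$ for some integer $j$, and at the nearest inspection it is within $\varepsilon/4$ of that value. Thus every slope in $[1/L,L]$ is $\varepsilon$-good.

Lemma A.1 gives $\sup_J|T-F_n|\le C\varepsilon+\eta$. Since $\varepsilon^2\le C\rho_{4/3}$, (A.1) completes the proof. ∎

## References

Balog, A. and Deshouillers, J.-M. (1999). On some convex lattice polytopes. In *Number Theory in Progress*, Vol. 2, 591–606. Berlin: de Gruyter.

Bárány, I. and Larman, D. G. (1998). The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312, 167–181.

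Bárány, I. and Matoušek, J. (2005). The randomized integer convex hull. *Discrete & Computational Geometry*, 33, 3–25.

Danisman, F., Jankowski, H. and de Souza, C. P. E. (2026). Bandwidth-free nonparametric density estimation for grouped data. arXiv:2607.13182.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *The Annals of Statistics*, 32, 1093–1136.

Hall, P. and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *The Annals of Applied Probability*, 7, 648–665.

Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *The Annals of Statistics*, 26, 2206–2217.

Huxley, M. N. (1996). *Area, Lattice Points, and Exponential Sums*. Oxford: Clarendon Press.

Iwasawa, M. and Nakanishi, H. (2026). Quantile-only regression: inference and partial identification under quantile disclosure. arXiv:2610.27224.

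Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. New York: Springer.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18, 1269–1283.

Ngoc, B. H. and Reitzner, M. (2020). Expected mean width of the randomized integer convex hull. arXiv:2003.06864.

Reyes, M., Francisco-Fernández, M., Cao, R. and Barreiro-Ures, D. (2019). Kernel distribution estimation for grouped data. *SORT*, 43, 259–288.

Sklansky, J., Chazin, R. L. and Hansen, B. J. (1972). Minimum-perimeter polygons of digitized silhouettes. *IEEE Transactions on Computers*, C-21, 260–268.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B*, 38, 290–295.
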